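# Parsimony, Likelihood, and No Common Mechanism: A Short Proof

Claude

*Autonomous unpublished manuscript*

Maximum parsimony (MP) and maximum likelihood (ML) select the same trees when characters evolve independently under the symmetric $r$-state Poisson model, with edge lengths that are free to differ from character to character. This theorem of Tuffley and Steel is the central link between the two methods in the account of Steel and Penny (2000). Here we give a three-paragraph proof of it, including the exact value of the maximized likelihood, for every tree and every $r\ge 2$. The proof counts the random draws that are inherited by the observed taxa, and it uses neither induction nor a min–max theorem. The same count identifies the ML ancestral states of a single character. We also shorten the proof that MP is consistent on binary trees when mutation probabilities are bounded away from 0 and 1 and mutations are spread over sufficiently many states.

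Key words: phylogeny, maximum parsimony, maximum likelihood, no common mechanism, random cluster model.

## Introduction

MP scores a tree by its single best assignment of ancestral states. ML in its usual form, which Barry and Hartigan (1987) call maximum average likelihood ($M_{av}L$), adds up the probabilities of all such assignments. Forms of likelihood that choose one ancestral history were linked to MP by Farris (1973) and Goldman (1990). A link with $M_{av}L$ is more surprising, because the sum has exponentially many terms.

Tuffley and Steel (1997), extending a special case due to Penny et al. (1994), found such a link. Under the Poisson model with "no common mechanism," the $M_{av}L$ trees and the MP trees coincide. This is Theorem 2 of Steel and Penny (2000), who refer to the 1997 paper for its proof. Fischer and Thatte (2010) later gave a second proof, which Steel (2011) describes as slightly more streamlined. The result remains in use, for example in work on the approximability of ML (Foroughmand-Araabi and Goliaei 2026).

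Our purpose is to show how little is needed to prove it. We use a well-known description of the Poisson model in which each vertex either copies its parent or draws a new state at random. The theorem then reduces to one observation: if the taxa inherit their states from $m$ draws, the character can be explained with at most $m-1$ changes. Complete proofs are in the appendix, and they rely on none of the results just mentioned.

## What Is Being Maximized?

Let $T$ be a finite tree, not necessarily binary, and let $X$ be a nonempty set of its vertices, which we call *observed*. Ordinarily $X$ is the set of leaves. A *character* is a function $f$ from $X$ to a set of $r\ge2$ states. An *extension* of $f$ assigns a state to every vertex and agrees with $f$ on $X$. It has a *change* on each edge whose ends receive different states. The *parsimony score* $l(f,T)$ is the least number of changes in an extension of $f$.

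In the *Poisson model*, a root vertex receives a uniformly random state. Independently on each edge $e$, the state then changes with probability $p_e$, and the $r-1$ alternatives are equally likely. As the length of $e$ runs from zero to infinity, $p_e$ runs through the interval

$$0\le p_e\le \frac{r-1}{r}.$$

Summing over the extensions $g$ of $f$ gives

$$P(f\mid T,p)=\sum_{g}\ \frac1r\prod_{e\text{ changed in }g}\frac{p_e}{r-1}\prod_{e\text{ unchanged in }g}(1-p_e). \tag{1}$$

This expression does not involve the root, so we may root $T$ wherever we please. It is also continuous in $p$. If zero and infinite edge lengths are excluded, the results below therefore hold with "supremum" in place of "maximum."

With *no common mechanism*, the characters in a data set $D=(f_1,\dots,f_k)$ evolve independently on $T$, each with its own freely chosen vector $p^{(j)}$ of edge parameters. An $M_{av}L$ tree maximizes

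$$\Lambda(D,T)=\max_{p^{(1)},\dots,p^{(k)}}\ \prod_{j=1}^k P(f_j\mid T,p^{(j)}),$$

and an MP tree minimizes $L(D,T)=\sum_j l(f_j,T)$.

## Why Do MP and $M_{av}L$ Agree?

Everything follows from the case of one character.

THEOREM 1. *Under the $r$-state Poisson model, for every tree $T$ and every character $f$,*

$$\max_p P(f\mid T,p)=r^{-l(f,T)-1}.$$

THEOREM 2. *Under the $r$-state Poisson model with no common mechanism, for every tree $T$ and every data set $D$ of $k$ characters,*

$$\Lambda(D,T)=r^{-L(D,T)-k}.$$

*Hence the two criteria rank all trees in the same way, and the $M_{av}L$ trees are exactly the MP trees.*

Both results are due to Tuffley and Steel (1997), and both are proved in section (a) of the appendix.

Each term of equation (1) is plainly at most $r^{-l(f,T)-1}$. The difficulty is to show that the whole sum obeys the same bound. We avoid this sum by conditioning on the places where a new state is drawn, allowing the new state to equal the old one. The likelihood then becomes an *average*, and an average cannot exceed its largest term.

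For example, take the tree $12|34$, rooted at leaf 1, with states $\alpha,\beta,\alpha,\beta$ at leaves 1, 2, 3, 4. The parsimony score is 2. If draws occur just at leaves 1, 2, and 4, then three draws must come out correctly, and the probability of the character is $r^{-3}$. If every vertex draws, the two internal draws reach no leaf and are irrelevant, and the probability is $r^{-4}$. No placement can produce the character from only two inherited draws, since that would explain it with one change.

Because $X$ may contain internal vertices, we also obtain the statement about ancestral states that accompanies the theorem in Steel and Penny (2000). It is proved in section (b) of the appendix.

COROLLARY. *Fix a tree, a single character $f$, and an unobserved vertex $v$. Under the Poisson model, with the edge parameters optimized, the ML states at $v$ are exactly the states that $v$ takes in most-parsimonious extensions of $f$.*

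## What Has Been Simplified?

The "copy or draw" description is not new. It is the random cluster representation of Fortuin and Kasteleyn (1972), specialized to a tree. Matsen, Mossel, and Steel (2008) and Casanellas and Steel (2017) used it to study phylogenetic mixtures and invariants, and the latter paper records the conditional probability of a character given the cut edges. The edge parameters that attain the maximum are those of Tuffley and Steel (1997). Averaging over the places of the draws is a probabilistic counterpart of their observation that the likelihood is linear in each $p_e$.

Our contribution is the direct proof of the upper bound, by comparing the number of inherited draws with the parsimony score. We have not seen the representation used in this way.

Tuffley and Steel obtain the upper bound from systems of paths joining leaves in different states. They use Menger's theorem for two states and the min–max theorem of Erdős and Székely (1994) in general. The proof of Fischer and Thatte (2010) first moves the edge parameters to extreme values and then argues by induction on the tree. These two summaries are from memory; in particular, the preprint of Fischer and Thatte that we consulted does not contain their proof.

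The argument given here needs no path systems, no preliminary optimization of the parameters, and no induction. It treats all numbers of states and all tree shapes at once.

## Can Many States Make MP Consistent?

Steel and Penny (2000, Theorem 3) also showed that MP is statistically consistent when the state space is large. Suppose that characters are generated independently by one $r$-state Markov process on a binary tree $T$ with $n$ leaves, and that the following conditions hold.

1. For each edge $e$, the probability that $e$ carries the only mutation in the tree is at least $\delta>0$.
2. Given the state at the upper end of an edge, and given that a mutation occurs on that edge, each particular new state has probability at most $c/(r-1)$.

Steel and Penny assume condition 2. They obtain condition 1 from the product rule, by requiring the conditional probability of a mutation on each edge, given the earlier mutations, to lie between constants $a>0$ and $b<1$. Since $T$ has at most $2n-2$ edges, one may then take $\delta=a(1-b)^{2n-3}$.

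THEOREM 3. *Under these conditions, if $r-1\ge 2cn^3/\delta$, then the probability that $T$ is the unique MP tree (ignoring the root) tends to 1 as the number of characters grows.*

The proof is in section (c) of the appendix. Its idea, that returns to an earlier state are rare, is Steel and Penny's, and here the simplification is modest. Comparing two trees directly removes the need for their homoplasy lemma, at the price of a cruder threshold for $r$.

## The Limits of the Argument

The restriction $p_e\le(r-1)/r$ is what makes "copy or draw" a valid description, and it cannot simply be dropped. If $p_e=1$ were allowed with two states, every character could be given probability $1/2$ on every tree.

Further constraints on the edge lengths leave the upper bound intact but may prevent it from being attained. Indeed, Fischer and Thatte (2010) showed that the equivalence can fail under a molecular clock or a smaller cap on the substitution probabilities. Nor is the equivalence a recommendation of either method. For any fixed $r$, both can be statistically inconsistent (Felsenstein 1978; Steel 2011).

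## LITERATURE CITED

BARRY, D., and J. A. HARTIGAN. 1987. Statistical analysis of hominoid molecular evolution. Stat. Sci. **2**:191–210.

CASANELLAS, M., and M. STEEL. 2017. Phylogenetic mixtures and linear invariants for equal input models. J. Math. Biol. **74**:1107–1138.

ERDŐS, P. L., and L. A. SZÉKELY. 1994. On weighted multiway cuts in trees. Math. Program. **65**:93–105.

FARRIS, J. S. 1973. A probability model for inferring evolutionary trees. Syst. Zool. **22**:250–256.

FELSENSTEIN, J. 1978. Cases in which parsimony or compatibility methods will be positively misleading. Syst. Zool. **27**:401–410.

FISCHER, M., and B. THATTE. 2010. Revisiting an equivalence between maximum parsimony and maximum likelihood methods in phylogenetics. Bull. Math. Biol. **72**:208–220. Preprint, arXiv:0808.3609.

FOROUGHMAND-ARAABI, M.-H., and S. GOLIAEI. 2026. Small maximum likelihood on fixed Cavender–Farris–Neyman trees: an approximation scheme and limits to fully polynomial approximation. arXiv:2611.15784.

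FORTUIN, C. M., and P. W. KASTELEYN. 1972. On the random-cluster model. I. Introduction and relation to other models. Physica **57**:536–564.

GOLDMAN, N. 1990. Maximum likelihood inference of phylogenetic trees, with special reference to a Poisson process model of DNA substitution and to parsimony analysis. Syst. Zool. **39**:345–361.

MATSEN, F. A., E. MOSSEL, and M. STEEL. 2008. Mixed-up trees: the structure of phylogenetic mixtures. Bull. Math. Biol. **70**:1115–1139.

PENNY, D., M. A. STEEL, P. J. LOCKHART, and M. D. HENDY. 1994. The role of models in reconstructing evolutionary trees. Pp. 211–230 *in* R. W. SCOTLAND, D. J. SIEBERT, and D. M. WILLIAMS, eds. Models in phylogeny reconstruction. Oxford University Press, Oxford, England.

STEEL, M. 2011. Can we avoid "SIN" in the house of "no common mechanism"? Syst. Biol. **60**:96–109.

STEEL, M., and D. PENNY. 2000. Parsimony, likelihood, and the role of models in molecular phylogenetics. Mol. Biol. Evol. **17**:839–850.

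TUFFLEY, C., and M. STEEL. 1997. Links between maximum likelihood and maximum parsimony under a simple model of site substitution. Bull. Math. Biol. **59**:581–607.

## Appendix

### (a) Proof of Theorems 1 and 2

Write $l=l(f,T)$, and root $T$ at an observed vertex $\rho$. Mark $\rho$, and mark the lower end of each edge $e$ independently with probability $q_e=rp_e/(r-1)\le1$. Let each marked vertex draw an independent uniform state, and let each unmarked vertex copy its parent. Across $e$, the state turns into any given different state with probability $q_e/r=p_e/(r-1)$, so this is the Poisson model.

Now fix the marks. Each observed vertex $x$ shows the state drawn by its *source*, the first marked vertex on the path from $x$ to $\rho$ (possibly $x$ itself). Let $m$ be the number of sources, one of which is $\rho$. If $f$ can occur with these marks, then it prescribes one state for each source, and its conditional probability is $r^{-m}$. Give the sources these states, and let every other vertex, marked or not, copy its parent. Each observed vertex still inherits from its source, so this is an extension of $f$. Its changes lie among the $m-1$ edges entering the sources other than $\rho$, whence $l\le m-1$. Thus, whatever the marks, the conditional probability of $f$ is at most $r^{-l-1}$. Averaging over the marks gives $P(f\mid T,p)\le r^{-l-1}$.

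To attain this bound, take an extension $g$ with $l$ changes, and set $q_e=1$ on those $l$ edges and $q_e=0$ on the others. Exactly $l+1$ vertices are marked. With probability $r^{-l-1}$ they all draw their states under $g$, and then $f$ occurs. This proves Theorem 1. Each character has its own parameters, so multiplying over the $k$ characters proves Theorem 2. ∎

### (b) Proof of the Corollary

For a state $s$, let $f_s$ be the character on $X\cup\{v\}$ that agrees with $f$ on $X$ and assigns $s$ to $v$. By Theorem 1, the joint probability of $f$ and of state $s$ at $v$ has maximum $r^{-l(f_s,T)-1}$. This is largest when $l(f_s,T)$ is smallest, that is, when some most-parsimonious extension of $f$ assigns $s$ to $v$. Since the state at $v$ is uniform, conditioning on it only multiplies all these probabilities by $r$, and so gives the same estimate. ∎

### (c) Proof of Theorem 3

List the vertices of $T$, of which there are at most $2n-1$, with ancestors before descendants. Let $R$ be the event that some mutation produces a state already present at an earlier vertex. By the Markov property and condition 2, this happens at the $j$th vertex with probability at most $(j-1)c/(r-1)$. Hence $P(R)<2cn^2/(r-1)\le\delta/n$.

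Let $T'$ be any other unrooted phylogenetic tree on the same leaves. As $T$ is binary, some edge $e$ of $T$ splits the leaves in a way that no edge of $T'$ does. For a random character $f$, put $\Delta=l(f,T')-l(f,T)$. We have three bounds.

- Always $\Delta\ge-n$, since giving all internal vertices one state shows that $l(f,T)\le n$.
- If $e$ carries the only mutation, then $l(f,T)=1$ and $l(f,T')\ge2$, so $\Delta\ge1$.
- If $R$ fails, then $\Delta\ge0$. Indeed, suppose that the leaves show $s$ states. Any tree needs at least $s-1$ changes. On $T$, each state occupies a connected subtree. Reroot $T$ at a leaf, keep the state at the top vertex of each of the $s$ subtrees that contain leaves, and let all other vertices copy their parents. This extends $f$ with at most $s-1$ changes.

Therefore $E[\Delta]\ge\delta-nP(R)>0$. By the law of large numbers, $L(D,T')>L(D,T)$ with probability tending to 1. There are only finitely many trees $T'$, so the theorem follows. ∎
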